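\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathscr{X}}
\newcommand{\Y}{\mathscr{Y}}
\newcommand{\Z}{\mathscr{Z}}
\newcommand{\U}{\mathscr{U}}
\newcommand{\Hs}{\mathscr{H}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bphi}{\boldsymbol{\varphi}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}

\title{Existence of optimal decompositions of flow data\\ via variable projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

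\begin{document}
\maketitle

\begin{abstract}
We revisit the existence theorem of Black, Schulze, and Unger for best approximations of data by transformed modes. Once the coefficients are eliminated, the approximation error is a Lipschitz function of the transformed modes, and the extreme value theorem yields a minimizer. This requires the transformations to be jointly continuous in the path value and the mode. The original proof uses this property without assuming it, and an example shows that the theorem is false as printed. The property is automatic for uniformly bounded families, for groups, and for continuously differentiable families. The same point of view gives short proofs of the accompanying results on penalization and on the gradient.
\end{abstract}

\section{Introduction}

Data with traveling fronts or waves are often poorly represented by a fixed low-dimensional subspace. The shifted proper orthogonal decomposition \cite{ReiSSM18} and its generalization in \cite{BlaSU20} therefore let the basis functions move. Given data $z$ and transformation operators $\T_i$, for instance shifts, one seeks coefficients $\alpha_i$, paths $p_i$, and modes $\varphi_i$ for which the mean-square error in
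\begin{equation}\label{eqn:ansatz}
  z(t)\approx\sum_{i=1}^r\alpha_i(t)\,\T_i(p_i(t))\varphi_i
\end{equation}
is as small as possible.

For prescribed paths, the existence of an optimal choice is treated in \cite[Thm.~4.6]{BlaSU20}. In \cite[Thm.~3]{BlaSU21}, Black, Schulze, and Unger state the corresponding result with all three groups of unknowns free, subject to norm bounds. They extract a weakly convergent subsequence from a minimizing sequence, and then a further subsequence whose paths converge almost everywhere. The main part of their argument passes to the weak limit in the nonlinear expression \eqref{eqn:ansatz} by means of test functions. We are not aware of a simpler argument in the literature. All our statements about this work refer to the preprint \cite{BlaSU21}; we have not compared it with the proceedings version.

A different idea is familiar from computations. Unknowns that enter a least-squares problem linearly can be minimized out first, which is the variable projection method of Golub and Pereyra \cite{GolP73}. In \cite[sec.~3]{SchRM19}, the coefficients of a discretized version of \eqref{eqn:ansatz} are eliminated in this way; see \cite[sec.~5.3.3]{HesPU26} for a pointer to later work of Schulze. We borrow this idea for the existence proof, where it makes the weak limit in \eqref{eqn:ansatz} unnecessary. This note contains three contributions.
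\begin{enumerate}
  \item Theorem~\ref{thm:existence} derives existence from the triangle inequality and the extreme value theorem, for jointly continuous transformations.
  \item Example~\ref{ex:counter} shows that \cite[Thm.~3]{BlaSU21}, which assumes only separate continuity, is false as printed, so that an additional hypothesis is unavoidable. Ours is exactly the property used in the original proof, cf.~Remark~\ref{rem:gap}. By Proposition~\ref{prop:automatic}, it holds automatically in the usual situations.
  \item Corollary~\ref{cor:penalty} recovers the results of \cite{BlaSU21} on penalization under the same correction. Theorem~\ref{thm:gradient} recovers its gradient theorem with fewer hypotheses.
\end{enumerate}

\paragraph{Notation}
We write $\mathscr{B}(\X)$ for the bounded linear operators on $\X$, $\|\cdot\|$ for their operator norm, and $\|\cdot\|_\infty$ for the maximum norm on $C([0,T])$ or $C([0,T];\X)$. Elements of $H^1(0,T)$ are identified with their continuous representatives.

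\section{Preliminaries and problem formulation}

We work in the setting of \cite[sec.~2]{BlaSU21}. Thus $\X$ is a real Hilbert space, $\Y$ is a reflexive Banach space that is densely and continuously embedded into $\X$, and $\T_i\colon\R\to\mathscr{B}(\X)$, $i=1,\ldots,r$, are given families of operators. The data $z$ belong to $\Hs:=L^2(0,T;\X)$. For $C>0$, we equip the ball
\[
  \Phi_C:=\{\varphi\in\Y \mid \|\varphi\|_\Y\le C\}
\]
with the metric of $\X$. We distinguish two continuity properties.

\begin{assumption}[separate continuity]\label{ass:separate}
For all $i$ and all $\varphi\in\Y$, the function $s\mapsto\T_i(s)\varphi$ is continuous from $\R$ to $\X$.
\end{assumption}

\begin{assumption}[joint continuity]\label{ass:joint}
For all $i$ and all $C>0$, the function $(s,\varphi)\mapsto\T_i(s)\varphi$ is continuous from $\R\times\Phi_C$ to $\X$.
\end{assumption}

The second property implies the first. Under either one, $t\mapsto\T_i(p_i(t))\varphi_i$ is continuous on $[0,T]$ for $p_i\in H^1(0,T)$ and $\varphi_i\in\Y$. Its product with $\alpha_i\in L^2(0,T)$ therefore lies in $\Hs$, and
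\[
  J(\ba,\bp,\bphi):=\frac12\Big\|z-\sum_{i=1}^r\alpha_i\T_i(p_i)\varphi_i\Big\|_\Hs^2
\]
is well defined on $\Z:=L^2(0,T)^r\times H^1(0,T)^r\times\Y^r$. With
\begin{align*}
  B_C&:=\{\ba \mid \|\alpha_i\|_{L^2(0,T)}\le C\text{ for all }i\},\\
  K_C&:=\{(\bp,\bphi) \mid \|p_i\|_{H^1(0,T)}\le C\text{ and }\varphi_i\in\Phi_C\text{ for all }i\},
\end{align*}
the problem reads
\begin{equation}\label{eqn:problem}
  \min J(\ba,\bp,\bphi)\quad\text{s.\,t.}\quad(\ba,\bp,\bphi)\in\A_C:=B_C\times K_C.
\end{equation}

The claim of \cite[Thm.~3]{BlaSU21} is that \eqref{eqn:problem} is solvable for all $C>0$ under the following hypotheses: $\Y\hookrightarrow\X$ is compact, $z\in L^2(0,T;\Y)$, Assumption~\ref{ass:separate} holds, $\T_i(s)\Y\subseteq\Y$ for all $s$, and all products $\alpha_i\T_i(p_i)\varphi_i$ lie in $\Hs$. As just seen, the last one is redundant.

Our existence proof uses three textbook facts.
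\begin{itemize}
  \item[(F1)] A bounded linear operator from a reflexive Banach space to a Banach space maps closed, bounded, convex sets onto closed sets. Indeed, these sets and hence their images are weakly compact \cite[Cor.~3.22 and Thm.~3.10]{Bre11}.
  \item[(F2)] A nonempty closed convex subset of a Hilbert space contains a nearest point to any given point \cite[Thm.~5.2]{Bre11}.
  \item[(F3)] The embedding $H^1(0,T)\hookrightarrow C([0,T])$ is compact \cite[Thm.~8.8]{Bre11}.
\end{itemize}

\section{Main results}

The cost depends on the paths and modes only through the transformed modes. We regard these as an element $\bu$ of $\U:=C([0,T];\X)^r$, with norm $\|\bu\|_\U:=\sum_i\|u_i\|_\infty$, and set
\[
  F(\bp,\bphi):=\big(\T_i(p_i)\varphi_i\big)_{i=1}^r,\qquad
  e(\ba,\bu):=\Big\|z-\sum_{i=1}^r\alpha_iu_i\Big\|_\Hs .
\]
Then $J(\ba,\bp,\bphi)=\tfrac12e(\ba,F(\bp,\bphi))^2$.

\begin{theorem}\label{thm:existence}
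Suppose that $\Y\hookrightarrow\X$ is compact and that Assumption~\ref{ass:joint} holds. Then \eqref{eqn:problem} has a solution for all $z\in\Hs$ and all $C>0$.
\end{theorem}

\begin{proof}
For fixed $\bu\in\U$, the map $\ba\mapsto\sum_i\alpha_iu_i\in\Hs$ is linear and bounded. The image of $B_C$ is thus convex, and it is closed by (F1). By (F2), the minimum
\[
  E(\bu):=\min_{\ba\in B_C}e(\ba,\bu)
\]
is attained. For $\ba\in B_C$ and $\bu,\bv\in\U$, the triangle inequality gives
\begin{equation}\label{eqn:lipschitz}
  e(\ba,\bu)\le e(\ba,\bv)+C\|\bu-\bv\|_\U .
\end{equation}
Minimizing both sides over $\ba$ shows that $E$ is Lipschitz continuous.

The sets $\Phi_C\subseteq\X$ and $K_C\subseteq C([0,T])^r\times\X^r$ are compact, since they are relatively compact by the hypothesis and (F3), and closed by (F1). In particular, all admissible paths take values in one compact interval $I$. On the compact set $I\times\Phi_C$, the maps $(s,\varphi)\mapsto\T_i(s)\varphi$ are uniformly continuous, so $F\colon K_C\to\U$ is continuous.

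Hence the continuous function $E\circ F$ attains its minimum on $K_C$, say at $(\bp^\star,\bphi^\star)$. If $\ba^\star\in B_C$ attains $E(F(\bp^\star,\bphi^\star))$, then $(\ba^\star,\bp^\star,\bphi^\star)$ solves \eqref{eqn:problem}.
\end{proof}

\begin{remark}
The proof needs no subsequences, no convergence almost everywhere, no test functions, and no limit of a product with a weakly convergent factor. Weak compactness enters only through (F1), which concerns linear maps. Neither the invariance of $\Y$ nor $z\in L^2(0,T;\Y)$ is used. The argument also applies to paths in $\R^m$, with a closed ball in place of $I$. Finally, $K_C$ may be replaced by any nonempty closed subset, which covers prescribed admissible paths and modes that share a path.
\end{remark}

We now show that Assumption~\ref{ass:joint} cannot be weakened to Assumption~\ref{ass:separate}.

\begin{example}\label{ex:counter}
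Let $\X=\ell^2$ with unit vectors $b_1,b_2,\ldots$, and let $\Y$ be the Hilbert space of sequences $\varphi=(\varphi(n))_{n\ge1}$ with $\|\varphi\|_\Y^2:=\sum_n n^2\varphi(n)^2<\infty$. The embedding is dense. It is also compact, because truncation after $N$ entries approximates it within $1/N$ in operator norm. Put $\T(s):=0$ for $s\notin(0,1]$ and
\[
  \T(s)\varphi:=(1-s)\sin^2(\pi/s)\;n\varphi(n)\,b_1
  \qquad\text{for }\tfrac1{n+1}<s\le\tfrac1n,\quad n\ge1 .
\]
Each $\T(s)$ is bounded on $\X$ and maps into $\Y$. For $\varphi\in\Y$, the function $s\mapsto\T(s)\varphi$ is continuous: the sine vanishes at the break points $1/n$, and continuity at $0$ follows from $n\varphi(n)\to0$. With $r=T=C=1$ and $z\equiv b_1$, all hypotheses of \cite[Thm.~3]{BlaSU21} are therefore satisfied.

For $s_n:=1/(n+\frac12)$, the triple $\alpha\equiv1$, $p\equiv s_n$, $\varphi=b_n/n$ is admissible and produces the approximation $(1-s_n)b_1$. Its cost is $s_n^2/2$, so the infimum in \eqref{eqn:problem} is zero. On the other hand, $\|\T(s)\varphi\|_\X<1$ for all $s\in\R$ and $\varphi\in\Phi_1$. An admissible triple of cost zero would thus have $|\alpha|>1$ almost everywhere, contradicting $\|\alpha\|_{L^2(0,1)}\le1$. Consequently, \eqref{eqn:problem} has no solution.
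\end{example}

\begin{remark}\label{rem:gap}
In the proof of \cite[Thm.~3]{BlaSU21}, the convergence
\[
  \T_i(p_i^k(t))\varphi_i^k\to\T_i(p_i^\star(t))\varphi_i^\star\quad\text{in }\X
\]
is inferred from $p_i^k(t)\to p_i^\star(t)$ and $\varphi_i^k\to\varphi_i^\star$ in $\Phi_C$. This inference is precisely Assumption~\ref{ass:joint}, so Theorem~\ref{thm:existence} covers every family for which it is valid. Along the minimizing sequence of Example~\ref{ex:counter}, the left-hand side tends to $b_1$, whereas the right-hand side is zero.
\end{remark}

For the following classes of transformations, the theorem of \cite{BlaSU21} holds exactly as it is stated there. The periodic shift on $\X=L^2(0,1)$ with $\Y=H^1_{\mathrm{per}}(0,1)$ belongs to all three.

\begin{proposition}\label{prop:automatic}
Assumption~\ref{ass:separate} implies Assumption~\ref{ass:joint} if each family $\T=\T_i$ has one of the following properties:
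\begin{itemize}
  \item[\rm(a)] $s\mapsto\|\T(s)\|$ is locally bounded;
  \item[\rm(b)] $\T(s+\sigma)=\T(s)\T(\sigma)$ for all $s,\sigma\in\R$;
  \item[\rm(c)] $s\mapsto\T(s)\varphi\in\X$ is continuously differentiable for all $\varphi\in\Y$.
\end{itemize}
In case {\rm(c)}, every compact interval $I$ admits a constant $L$ with
\begin{equation}\label{eqn:operatorLipschitz}
  \|\T(\sigma)\psi-\T(s)\psi\|_\X\le L\,|\sigma-s|\,\|\psi\|_\Y
  \qquad\text{for all }\sigma,s\in I,\ \psi\in\Y.
\end{equation}
\end{proposition}

\begin{proof}
Let $(\sigma,\psi)\to(s,\varphi)$ in $\R\times\Phi_C$. In case (a),
\[
  \|\T(\sigma)\psi-\T(s)\varphi\|_\X\le\|\T(\sigma)\|\,\|\psi-\varphi\|_\X+\|\T(\sigma)\varphi-\T(s)\varphi\|_\X\to0 .
\]

Case (b) reduces to (a) by a classical category argument. Since $\Y$ is dense, $\|\T(\cdot)\|$ is the supremum of the continuous functions $\|\T(\cdot)\eta\|_\X$ over $\eta\in\Y$ with $\|\eta\|_\X\le1$. The sets $\{s\mid\|\T(s)\|\le n\}$, $n\ge1$, are therefore closed, and they cover $\R$. By Baire's theorem, one of them contains an interval $(s_0-\delta,s_0+\delta)$. Then $\|\T(s+\tau)\|\le n\|\T(s-s_0)\|$ for all $s\in\R$ and $|\tau|<\delta$.

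In case (c), consider the difference quotients $(\T(a)-\T(b))/(a-b)$ with $a\ne b$ in $I$ as bounded operators from $\Y$ to $\X$. They are pointwise bounded by the mean value inequality, so the uniform boundedness principle gives \eqref{eqn:operatorLipschitz}. If $I$ is a neighborhood of $s$, we obtain
\[
  \|\T(\sigma)\psi-\T(s)\varphi\|_\X\le LC|\sigma-s|+\|\T(s)\|\,\|\psi-\varphi\|_\X\to0 . \qedhere
\]
\end{proof}

This settles the existence question. The other main results of \cite{BlaSU21} follow quickly from the same factorization of $J$. We begin with the penalty method of \cite[Cor.~1 and Thm.~5]{BlaSU21} and abbreviate $w=(\ba,\bp,\bphi)$.

\begin{corollary}\label{cor:penalty}
In the situation of Theorem~\ref{thm:existence}, let $\Lambda\colon\Z\to[0,\infty)$ be weakly sequentially lower semicontinuous, vanish exactly on $\A_C$, and satisfy $\Lambda(w)\to\infty$ as $\|w\|_\Z\to\infty$. Then $J+\lambda\Lambda$ has a minimizer on $\Z$ for each $\lambda>0$. If $w^k$ are minimizers for parameters $\lambda_k\to\infty$, then the limit of any weakly convergent subsequence of $(w^k)$ solves \eqref{eqn:problem}.
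\end{corollary}

\begin{proof}
Consider any sequence $w^k\rightharpoonup w$ in $\Z$. It lies, together with its limit, in some $\A_{C'}$. The compact embeddings give $(\bp^k,\bphi^k)\to(\bp,\bphi)$ in $K_{C'}$, and so $\bu^k:=F(\bp^k,\bphi^k)\to\bu:=F(\bp,\bphi)$. By \eqref{eqn:lipschitz}, and since $e(\cdot,\bu)$ is convex and continuous,
\[
  \liminf_{k\to\infty} e(\ba^k,\bu^k)\ge\liminf_{k\to\infty} e(\ba^k,\bu)\ge e(\ba,\bu).
\]
Thus $J$ is weakly sequentially lower semicontinuous, and the rest is the standard penalty argument. A minimizing sequence for $J+\lambda\Lambda$ is bounded in the reflexive space $\Z$, so a subsequence converges weakly, and its limit is a minimizer. If $J^\star$ is the minimum in \eqref{eqn:problem}, the minimizers satisfy $J(w^k)+\lambda_k\Lambda(w^k)\le J^\star$. A weak subsequential limit $w$ therefore has $J(w)\le J^\star$ and $\Lambda(w)=0$.
\end{proof}

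The correction is needed here too, since in Example~\ref{ex:counter} the functional $J+\lambda\Lambda$ is positive with infimum zero. In contrast, the gradient theorem \cite[Thm.~7]{BlaSU21} is correct as printed. The next result contains it. It gives the full derivative rather than only the partial ones, and it dispenses with the integrability conditions \cite[(13)]{BlaSU21}. No compactness of $\Y\hookrightarrow\X$ is assumed.

\begin{theorem}\label{thm:gradient}
For all $i$ and $\varphi\in\Y$, let $s\mapsto\T_i(s)\varphi\in\X$ be continuously differentiable, with derivative $\T_i'(s)\varphi$. Then $J$ is Fr\'echet differentiable on $\Z$. With $\rho:=\sum_j\alpha_j\T_j(p_j)\varphi_j-z$, its derivative in the direction $(\boldsymbol d,\boldsymbol g,\boldsymbol h)\in\Z$ is
\[
  \sum_{i=1}^r\big\langle\rho,\;d_i\T_i(p_i)\varphi_i+\alpha_ig_i\T_i'(p_i)\varphi_i+\alpha_i\T_i(p_i)h_i\big\rangle_\Hs .
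\]
\end{theorem}

\begin{proof}
The map $(\ba,\bu)\mapsto\sum_i\alpha_iu_i$ is bounded and bilinear, and the squared norm of $\Hs$ is smooth. By the chain rule, it suffices to differentiate each component of $F$ as a map from $H^1(0,T)\times\Y$ to $C([0,T];\X)$. We drop the index and claim that the derivative at $(p,\varphi)$ is
\[
  (g,h)\mapsto g\,\T'(p)\varphi+\T(p)h .
\]
Choose a compact interval $I$ containing the range of $p$ in its interior. The displayed linear map is bounded by (F3) and \eqref{eqn:operatorLipschitz}. For small $\|g\|_{H^1(0,T)}$, the path $p+g$ stays in $I$, and the remainder equals
\[
  g\int_0^1\big(\T'(p+\theta g)\varphi-\T'(p)\varphi\big)\,\mathrm{d}\theta
  \;+\;\big(\T(p+g)-\T(p)\big)h .
\]
In the maximum norm, the first term is $o(\|g\|_\infty)$, because $\T'(\cdot)\varphi$ is uniformly continuous on $I$. The second is at most $L\|g\|_\infty\|h\|_\Y$ by \eqref{eqn:operatorLipschitz}. By (F3), both are $o(\|g\|_{H^1(0,T)}+\|h\|_\Y)$.
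\end{proof}

\section{Summary}

Eliminating the coefficients turns the search for an optimal decomposition into the minimization of a continuous function over a compact set of paths and modes. This proves the existence theorem of \cite{BlaSU21} for all jointly continuous transformations, and in particular for the uniformly bounded and the differentiable families considered there. Separate continuity alone does not suffice. We do not claim that joint continuity is necessary for a particular family to admit minimizers.

\end{document}
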